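\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\uL}{\underline{L}}
\newcommand{\icx}{\leq_{\mathrm{icx}}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Estimation under a general quadratic constraint:\\ a sharp, dimension-free bound on excess loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

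\begin{abstract}
How much can an estimate be harmed by imposing on it, by least squares, a constraint that is true? If the constraint is convex, not at all. In general, with standard normal errors in $n$ dimensions, the squared error rises by at most $3\chi_n^2$. We show that, for any single quadratic equality or inequality, $n$ may be replaced by $1$: the rise is at most $3\chi_1^2$ in increasing convex order. No condition is placed on signature, curvature, singularities or noise level, and the bound has a distribution-free form. The constant $3$ is optimal. So is the class of constraints, in that two quadratic equations, or one cubic, can asymptotically quadruple the risk. For standard normal errors, one quadratic constraint adds at most $2$ to the risk. A quadratic equality of large effective rank strictly lowers it, the least possible gain tending to exactly $7/16$ of that from a linear constraint.
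\end{abstract}

\section{Introduction}

\subsection{Background}

Albers, Critchley and Gower \cite{ACG} solve explicitly the problem of minimising a convex quadratic $(x-t)'A(x-t)$ under one quadratic constraint. Their motivation is statistical. Typically, the target $t$ is an unconstrained estimate of a parameter $\theta$ believed to obey the constraint. They also show that the solution can fail to exist, and that it can jump under arbitrarily small changes in $t$. This prompts a question which they do not consider: \emph{if the constraint is true, how much further from $\theta$ can the solution be than the target it replaces?}

For a convex feasible set, it is never further. The risk is then well understood \cite{Chatterjee,OymakHassibi}, although it need not decrease as the set shrinks \cite{AlGhattas}. For smooth nonlinear constraints, the classical theory is asymptotic, the noise being small compared with the radii of curvature \cite{AitchisonSilvey,Efron,PazmanDenis}. Exact work is available for particular sets, notably spheres and balls \cite{Marchand,MarchandPerron}.

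The closest general results concern degrees of freedom. Hansen and Sokol \cite{HansenSokol} extend Stein's risk identity to projection onto any closed set. Jumps contribute an extra nonnegative term, which they represent by a singular measure but do not bound. Janson, Fithian and Hastie \cite{JFH} show that the degrees of freedom of any non-convex projection are unbounded when the mean is allowed to leave the set. Their leading example, $x_1x_2=0$, is a quadric.

We know of no earlier bound valid for all quadrics and all noise levels, beyond that given by the triangle inequality. This allows an excess loss proportional to the dimension. We replace it by a sharp bound in which the dimension does not appear. The reason is that the solution is governed by one Lagrange multiplier, confined to an interval that does not depend on the data.

Three familiar devices are used. Controlling a one-parameter supremum through the length of a curve goes back to Hotelling \cite{Hotelling}; see also Davies \cite{Davies}. Bounding a sum of dependent variables by its perfectly dependent version is due to Meilijson and N\'adas \cite{MeilijsonNadas}. The reflection in Section \ref{S:normal} is of the kind used for positive-part shrinkage estimators \cite{Baranchik}.

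\subsection{Notation and conventions}

A prime denotes transposition, a dot differentiation in $\lambda$, and $\|\cdot\|$ the Euclidean norm, while $x_+:=\max(x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. For nonnegative random variables, $U\icx V$ means that $\E\psi(U)\leq\E\psi(V)$ for every nondecreasing convex $\psi$ on $[0,\infty)$. Equivalently, $\E(U-c)_+\leq\E(V-c)_+$ for every $c\geq0$. A quadratic is a polynomial of degree at most two.

\subsection{The estimation problem}

Let $A$ be an $n\times n$ nonnegative definite matrix of rank $r\geq1$, and write $A=F'F$ with $F$ of order $r\times n$. For symmetric $B$, let
\[
Q(x):=x'Bx+2b'x-k .
\]
The feasible set is either $X=\{Q=0\}$, when we put $j:=2$, or $X=\{Q\leq0\}$, when we put $j:=1$. Throughout, $\theta\in X$ is fixed and the target $t$ is random.

\begin{definition}\label{D:problem}
A \emph{fit} is a point $\hy$ of the closure of $FX$ nearest to $Ft$. The \emph{error}, the \emph{minimised objective} and the \emph{excess loss} are
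\[
Z:=F(t-\theta),\qquad \uL:=\|\hy-Ft\|^2,\qquad \Delta:=\|\hy-F\theta\|^2-\|Z\|^2 .
\]
Ties may be broken in any measurable way.
\end{definition}

If $\hx$ minimises $(x-t)'A(x-t)$ over $X$, then $F\hx$ is a fit, for which
\[
\Delta=(\hx-\theta)'A(\hx-\theta)-(t-\theta)'A(t-\theta).
\]
Taking the closure covers the case where the infimum is not attained.

\begin{remark}\label{R:trivial}
Definition \ref{D:problem} makes sense for any set $X$ containing $\theta$. Since $\uL\leq\|Z\|^2$, we always have
\begin{equation}\label{E:trivial}
-\|Z\|^2\leq\Delta\leq3\|Z\|^2 .
\end{equation}
If the closure of $FX$ is convex, then $(Ft-\hy)'(F\theta-\hy)\leq0$, so that $\Delta\leq-\uL$.
\end{remark}

\subsection{Overview of paper}

Section \ref{S:standard} reduces every problem to a standard form. Section \ref{S:majorants} bounds $\Delta$ by the supremum of a one-parameter family of affine functions of the error.

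Section \ref{S:main} contains the main result, Theorem \ref{T:main}. For spherically symmetric errors, it states that $\Delta_+\icx3Z_1^2$. Thus the whole error vector in \eqref{E:trivial} is replaced by one of its coordinates.

Section \ref{S:sharp} shows that the constant $3$ cannot be lowered (Proposition \ref{P:sharp}), and that \eqref{E:trivial} is asymptotically attained under two quadratic equations or one cubic (Theorem \ref{T:two}).

Sections \ref{S:normal} and \ref{S:gain} take $Z\sim N(0,\sigma^2I)$. Theorem \ref{T:normal} gives $\E\Delta\leq j\sigma^2-\E\uL$. Theorem \ref{T:gain} shows that, for nonsingular $A$, equality constraints of large effective rank always reduce the risk, and finds the limiting worst-case reduction. Section \ref{S:discussion} states what remains open.

\section{Standard form}\label{S:standard}

We first dispose of singular $A$, using the simplified form of \cite[Section 5]{ACG}.

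\begin{lemma}\label{L:reduce}
The closure of $FX$ is $\{Q_1=0\}$ or $\{Q_1\leq0\}$ for some quadratic $Q_1$ on $\R^r$. If $j=1$, it has the second form.
\end{lemma}

\begin{proof}
Extend $x_1:=Fx$ to a system of linear coordinates. Diagonalising the part of $Q$ that is quadratic in the remaining coordinates, and completing squares, gives affine coordinates $(x_1,x_2,x_3)$ in which
\[
Q=x_3'\Gamma x_3+2\ell(x_1)'x_2+Q_0(x_1).
\]
Here $\Gamma$ is nonsingular, $\ell$ is affine, $Q_0$ is quadratic, and $x_2$ or $x_3$ may be absent.

If $\ell$ is not identically zero, $FX$ contains the dense set $\{\ell\neq0\}$, and we take $Q_1=0$. Otherwise, note that the range of $x_3'\Gamma x_3$ is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\R$. For $j=2$, $FX$ is then $\{Q_0=0\}$, $\{Q_0\leq0\}$, $\{-Q_0\leq0\}$ or $\R^r$, respectively. For $j=1$, it is $\{Q_0\leq0\}$ in the first two cases and $\R^r$ in the others.
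\end{proof}

\begin{definition}
A problem is in \emph{standard form} if $F=I$, $\theta=0$ and $B=\diag(\gamma_1,\ldots,\gamma_n)$. Its \emph{admissible region} is the interval
\[
\Lambda:=\{\lambda\in\R:\lambda\gamma_i\leq1\text{ for all }i\}.
\]
We then write $z$ for the value of $Z=t$, and $\hx$ for the fit. Note that $k=0$ if $j=2$, while $k\geq0$ if $j=1$.
\end{definition}

Our hypotheses on $Z$ will be orthogonally invariant, and our upper bounds nondecreasing in $j$. By Lemma \ref{L:reduce}, followed by a translation and a rotation, it therefore suffices to prove them in standard form.

If $Q$ does not take both signs, $X$ is an affine subspace, possibly the whole space, and Remark \ref{R:trivial} gives $\Delta\leq-\uL$. Otherwise, we use the following known result \cite[Theorem 3.2]{More}, which is elementary when $B=0$; see also \cite[Section 8]{ACG}. \emph{If $Q$ takes both signs and $\hx$ is a point of $\{Q=0\}$ nearest to $z$, then}
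\begin{equation}\label{E:normal}
\hx-z=\hl\nu\ \text{ for some }\hl\in\Lambda,\quad\text{where }\nu:=B\hx+b .
\end{equation}

\begin{lemma}\label{L:basic}
In standard form, let $Q$ take both signs. Then every fit satisfies \eqref{E:normal}, with $\hl\leq0$ if $j=1$, and
\begin{equation}\label{E:basic}
\Delta\leq-\uL-2\hl\,b'\hx ,
\end{equation}
with equality if $j=2$.
\end{lemma}

\begin{proof}
Let $j=1$. If $Q(z)\leq0$, take $\hl=0$. If $Q(z)>0$, continuity along the segment from $z$ to $\hx$ gives $Q(\hx)=0$. Thus \eqref{E:normal} holds, and
\[
0<Q(z)=Q(\hx-\hl\nu)=-\hl\,\nu'(2I-\hl B)\nu
\]
shows that $\hl<0$. For either $j$, then, $\hl Q(\hx)=0$ and $\hl k\leq0$. Since $\nu'\hx=Q(\hx)+k-b'\hx$,
\[
\Delta=\|\hx\|^2-\|\hx-\hl\nu\|^2=2\hl\,\nu'\hx-\uL=2\hl k-2\hl\,b'\hx-\uL .\qedhere
\]
\end{proof}

For later use, \eqref{E:normal} also gives
\begin{equation}\label{E:nu}
(1-\hl\gamma_i)\nu_i=\gamma_iz_i+b_i\qquad(1\leq i\leq n).
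\end{equation}

\section{Affine majorants}\label{S:majorants}

Solving \eqref{E:normal} for $\hx$ introduces the factors $(1-\hl\gamma_i)^{-1}$. These become infinite at the boundary of $\Lambda$, which is where the solution jumps. We keep such factors only when they are at most one, and otherwise replace them by polynomials. Two versions are needed: $\kappa=2$ for the main result, and $\kappa=1$ for Section \ref{S:normal}.

\begin{definition}\label{D:H}
Let $\kappa\in\{1,2\}$. For $s\leq1$, put
\[
m(s):=\begin{cases}1&(s\geq0)\\(1-s)^{-1}&(s\leq0),\end{cases}\qquad
\mu(s):=\begin{cases}1+\kappa s&(s\geq0)\\ m(s)^\kappa&(s\leq0).\end{cases}
\]
For $\lambda\in\Lambda$, put $m_i:=m(\lambda\gamma_i)$ and $\varepsilon_i:=(m_i^\kappa+\kappa m_i)/(1+\kappa)$. Define $a(\lambda)\in\R^n$ and $\rho(\lambda)\geq0$ by
\[
a_i(\lambda):=-\lambda b_i\,\mu(\lambda\gamma_i),\qquad \rho(\lambda)^2:=\lambda^2\sum\nolimits_ib_i^2\varepsilon_i,
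\]
and let
\[
H_\kappa(\lambda,z):=2a(\lambda)'z-(1+\kappa)\rho(\lambda)^2 .
\]
\end{definition}

\begin{lemma}\label{L:major}
Under the hypotheses of Lemma \ref{L:basic}:
\begin{enumerate}
\item[(i)] $\Delta\leq H_2(\hl,z)$;
\item[(ii)] $\Delta+\uL\leq H_1(\hl,z)-2\sum_iD_i$, where $D_i:=\hl^2(\hl\gamma_i)_+b_i\nu_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$, and write $s=\hl\gamma_i$, $p=\hl b_i$ and $x=\hx_i$. Then $z_i=(1-s)x-p$ and $\hl\nu_i=sx+p$. This coordinate contributes $(sx+p)^2$ to $\uL$, and $2px$ to $2\hl\,b'\hx$.

If $0\leq s\leq1$, substituting for $z_i$ gives
\begin{align*}
(sx+p)^2+2px&=\{2p(1+2s)z_i+3p^2\}+s^2(x+2p)^2+4s(1-s)p^2,\\
2px&=\{2p(1+s)z_i+2p^2\}+2sp(sx+p),
\end{align*}
the last term being $2D_i$. If $s\leq0$, then $D_i=0$ and $x=m(z_i+p)$ with $m=m(s)$, so that
\begin{align*}
(sx+p)^2+2px&=\{2pm^2z_i+(m^2+2m)p^2\}+s^2m^2z_i^2,\\
2px&=\{2pmz_i+2mp^2\}.
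\end{align*}
In each pair, the terms in braces are the contributions of coordinate $i$ to $-H_2(\hl,z)$ and $-H_1(\hl,z)$, respectively. The other terms on the first line of each pair are nonnegative. Sum over $i$ and apply \eqref{E:basic}.
\end{proof}

The curve $a(\cdot)$ may turn through many dimensions. However, its speed is controlled by that of the scalar $\rho(\cdot)$.

\begin{lemma}\label{L:speed}
Let $b\neq0$. On $\Lambda\cap[0,\infty)$, the functions $a$ and $\rho$ are continuously differentiable, $\dot\rho>0$, and
\[
\|\dot a\|\leq(1+2\kappa\rho/\beta)\,\dot\rho ,
\]
where $\beta\in(0,\infty]$ is the supremum of $\rho$ on this interval, and $1/\infty:=0$.
\end{lemma}

\begin{proof}
On this interval, each coordinate stays in one branch of Definition \ref{D:H}, which gives smoothness. In either branch, $\lambda\dot m_i=m_i^2-m_i$. Hence $\lambda^2\varepsilon_i$ has derivative $2\lambda\eta_i$, where
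\[
\eta_i:=(m_i+\cdots+m_i^{\kappa+1})/(1+\kappa).
\]
Now $2\eta_i-\varepsilon_i$ equals $m_i^2$ if $\kappa=1$, and $(m_i^2+2m_i^3)/3$ if $\kappa=2$. As $0<m_i\leq1$, it follows that $2\eta_i\geq\varepsilon_i+m_i^4$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{E:rho}
\dot\rho=\frac{\sum b_i^2\eta_i}{(\sum b_i^2\varepsilon_i)^{1/2}}
\geq\frac{\sum b_i^2\varepsilon_i+\sum b_i^2m_i^4}{2(\sum b_i^2\varepsilon_i)^{1/2}}
\geq\Big(\sum b_i^2m_i^4\Big)^{1/2}>0 .
\end{equation}

The derivative of $s\mu(s)$ is $1+2\kappa s$ for $s\geq0$. For $s\leq0$, it is $m^2$ if $\kappa=1$, and $m^2(2m-1)$ if $\kappa=2$. Thus, with $g:=\max(0,\gamma_1,\ldots,\gamma_n)$,
\[
|\dot a_i|\leq(1+2\kappa\lambda g)|b_i|m_i^2,
\]
and \eqref{E:rho} gives $\|\dot a\|\leq(1+2\kappa\lambda g)\dot\rho$. If $g=0$, we are done. If $g>0$, the interval is $[0,1/g]$ and $\beta=\rho(1/g)$. Each $m_i$ is nonincreasing in $\lambda$, and hence so is $\rho(\lambda)/\lambda$. Therefore $\rho(\lambda)/\lambda\geq\beta g$, that is, $\lambda g\leq\rho(\lambda)/\beta$.
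\end{proof}

\section{The excess loss}\label{S:main}

Only the one-dimensional projections of the error matter.

\begin{definition}
An integrable real random variable $\xi$ is an \emph{envelope} for $Z$ if
\begin{equation}\label{E:env}
\E(u'Z-h)_+\leq\E(\xi-h)_+\quad\text{for all unit vectors $u$ and all }h\geq0 .
\end{equation}
\end{definition}

Since $h\geq0$, \eqref{E:env} then holds whenever $\|u\|\leq1$. In standard form, put
\[
S_\kappa^{\pm}:=\sup\{H_\kappa(\lambda,Z):\lambda\in\Lambda,\ \pm\lambda\geq0\},
\]
both suprema being nonnegative because $H_\kappa(0,Z)=0$.

\begin{proposition}\label{P:sup}
If $\xi$ is an envelope for $Z$, then $S_\kappa^\pm\icx(1+\kappa)\xi_+^2$.
\end{proposition}

\begin{proof}
Changing the sign of $(B,b)$ interchanges $S_\kappa^+$ and $S_\kappa^-$, and both vanish if $b=0$. So consider $S:=S_\kappa^+$ with $b\neq0$.

Parametrise the curve $a$ by $v=\rho(\lambda)$. By Lemma \ref{L:speed}, $da/dv=w(v)u(v)$, where $w(v):=1+2\kappa v/\beta$ and $u(\cdot)$ is continuous and nonrandom, with $\|u(v)\|\leq1$. Put $h(v):=(1+\kappa)v/w(v)$. Then
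\[
H_\kappa(\lambda,Z)=\int_0^{\rho(\lambda)}2w\,(u'Z-h)\,dv,\quad\text{so that}\quad
S\leq\int_0^\beta2w\,(u'Z-h)_+\,dv .
\]
We compare this with
\[
J(y):=\int_0^\beta2w\,(y-h)_+\,dv,
\]
which vanishes for $y\leq0$. For $y>0$, the function $w(v)y-(1+\kappa)v$ is affine in $v$ and positive at $v=0$. The integrand of $J(y)$ is therefore positive precisely on an initial interval, of length $v_0\leq\beta$, say; if $\beta=\infty$, then $v_0=y/(1+\kappa)$. Hence
\begin{equation}\label{E:J}
\begin{split}
J(y)&=2yv_0(1+\kappa v_0/\beta)-(1+\kappa)v_0^2\\
&\leq(1+\kappa)(2yv_0-v_0^2)\leq(1+\kappa)y^2 .
\end{split}
\end{equation}

Let $c\geq0$. As $J$ is finite, convex, nondecreasing and nonconstant, with $J(0)=0$, there is $y_0\geq0$ with $J(y_0)=c$. For all real $y$ and $h$,
\[
(y-h)_+\leq(y_0-h)_++(y-\max(h,y_0))_+,
\]
with equality if $y\geq y_0$. Consequently,
\begin{align*}
(S-c)_+&\leq\int_0^\beta2w\,(u'Z-\max(h,y_0))_+\,dv,\\
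(J(\xi)-c)_+&=\int_0^\beta2w\,(\xi-\max(h,y_0))_+\,dv .
\end{align*}
Taking expectations, and using \eqref{E:env} and then \eqref{E:J},
\[
\E(S-c)_+\leq\E(J(\xi)-c)_+\leq\E((1+\kappa)\xi_+^2-c)_+ .\qedhere
\]
\end{proof}

\begin{theorem}\label{T:main}
For any $A$, any quadratic constraint, any $\theta\in X$ and any envelope $\xi$ for $Z$,
\begin{equation}\label{E:main}
\E(\Delta-c)_+\leq j\,\E(3\xi_+^2-c)_+\qquad(c\geq0).
\end{equation}
In particular, $\Delta_+\icx3\xi_+^2$ under an inequality constraint. Under either type of constraint, $\Delta_+\icx3\xi^2$ if $\xi$ is symmetric.
\end{theorem}

\begin{proof}
Pass to standard form. If $Q$ does not take both signs, $\Delta\leq0$. Otherwise, Lemmas \ref{L:basic} and \ref{L:major}(i) give $\Delta\leq S_2^-$ when $j=1$, and $\Delta\leq\max(S_2^+,S_2^-)$ when $j=2$. In the latter case,
\[
(\Delta-c)_+\leq(S_2^+-c)_++(S_2^--c)_+ .
\]
Proposition \ref{P:sup} now gives \eqref{E:main}. For symmetric $\xi$, we have $2\E(3\xi_+^2-c)_+=\E(3\xi^2-c)_+$.
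\end{proof}

\begin{corollary}\label{C:main}
For any $A$, any quadratic constraint and any $\theta\in X$:
\begin{enumerate}
\item[(i)] if $Z$ is spherically symmetric with finite variance, then $\Delta_+\icx3Z_1^2$, and so
\[
\E\|\hy-F\theta\|^2\leq(1+3/r)\E\|Z\|^2 ;
\]
\item[(ii)] if $Z\sim N(0,\Sigma)$, where $\Sigma$ has largest eigenvalue $\sigma^2$, then
\[
\Delta_+\icx3\sigma^2\chi_1^2 ;
\]
\item[(iii)] if $\E\exp(u'Z)\leq\exp(\sigma^2\|u\|^2/2)$ for all $u$, then
\[
\E(\Delta-c)_+\leq6j\sigma^2\exp\{-c/(6\sigma^2)\}\qquad(c\geq0).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\xi=Z_1$ in (i), and $\xi\sim N(0,\sigma^2)$ in (ii). In (iii), take $\xi\geq0$ with $\Pr(\xi>h)=\exp\{-h^2/(2\sigma^2)\}$. This is an envelope by Chernoff's bound, and $3\xi^2$ is exponential with mean $6\sigma^2$.
\end{proof}

\begin{remark}
Parts (ii) and (iii) do not require $A$ to be matched to the covariance of $t$. Nor is independence of the coordinates of $Z$ assumed.
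\end{remark}

\section{Sharpness}\label{S:sharp}

\subsection{The constant}

\begin{example}\label{X:slab}
Take $F=I_n$, $\theta=0$ and $Q(x)=x_1(2\alpha-x_1)$, with $\alpha>0$. Geometrically, $X$ is a pair of parallel hyperplanes $(j=2)$, or the complement of the open slab between them $(j=1)$. In both cases, the fit jumps as $z_1$ passes $\alpha$:
\[
\Delta=-z_1^2\quad(0<z_1<\alpha),\qquad \Delta=4\alpha^2-z_1^2\quad(\alpha<z_1<2\alpha).
\]
If $j=1$, then $\Delta=0$ for $z_1\notin(0,2\alpha)$.
\end{example}

\begin{proposition}\label{P:sharp}
In Example \ref{X:slab}:
\begin{enumerate}
\item[(i)] if $n=j=1$ and $Z=\xi$ is uniform on $\{-1,1\}$, then equality in \eqref{E:main} is approached, for every $c$, as $\alpha\uparrow1$;
\item[(ii)] if $Z\sim N(0,I_n)$, then, whatever $n$ and $j$, there are no constants $C<3$ and $d$ such that $\Delta_+\icx C\chi_d^2$ for all $\alpha$;
\item[(iii)] if $Z\sim N(0,I_n)$ and $j=\alpha=1$, then $\E\Delta>0.17$.
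\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $\Delta\to3Z_+^2$.

(ii) Let $\alpha\geq2$ and $c=3\alpha^2-4$. If $\alpha<z_1<\alpha+1/\alpha$, then $\Delta\geq c+1$. So, as $\alpha\to\infty$,
\[
\E(\Delta-c)_+\geq\alpha^{-1}\phi(\alpha+1/\alpha)=\exp\{-(1+o(1))c/6\},
\]
whereas $\E(C\chi_d^2-c)_+=\exp\{-(1+o(1))c/(2C)\}$ for $C>0$.

(iii) $\E\Delta=4\{\Phi(2)-\Phi(1)\}-\{\Phi(2)-\tfrac12-2\phi(2)\}=0.174\ldots$
\end{proof}

\begin{remark}\label{R:harm}
By (iii), a true quadratic constraint can increase the risk, even for normal errors. This also happens under an equality constraint when $A$ is singular: take $A=\diag(1,0)$ and $x_1(x_1-2)=x_2^2$.
\end{remark}

\subsection{The class of constraints}

Write $x=(x_1,x_2)\in\R\times\R^{n-1}$, where $n\geq3$, and put $R:=2\sqrt n-n^{1/4}$, so that $R\geq2$. Let
\begin{align*}
X^{(2)}&:=\{x:\ x_1(x_1-1)=0,\ \ \|x_2\|^2=1+R^2x_1\},\\
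X^{(3)}&:=\{x:\ 4x_1(\|x_2\|^2-1)=R^2(x_1+1)^2\}.
\end{align*}
Neither set has a singular point. On $X^{(2)}$, the two gradients are independent since $x_2\neq0$. On $X^{(3)}$, a singular point would need $x_2=0$ and $x_1$ a double root of $R^2(x_1+1)^2+4x_1$, whose roots are simple.

\begin{theorem}\label{T:two}
Let $F=I_n$, $Z\sim N(0,I_n)$, and let $X$ be $X^{(2)}$ or $X^{(3)}$. There are points $\theta\in X$ for which $\Delta/n\to3$, in probability and in mean, as $n\to\infty$.
\end{theorem}

\begin{proof}
Split $X$ into an inner part, where $x_1\leq0$, and an outer part, where $x_1>0$. The inner part is nonempty and lies in $\{\|x\|\leq3\}$. For $X^{(2)}$ this is clear. For $X^{(3)}$, it contains the points with $x_1=-1$ and $\|x_2\|=1$, while all its points have $\|x_2\|\leq1$ and $(|x_1|-1)^2\leq4|x_1|/R^2\leq|x_1|$. The outer part lies in $\{\|x\|\geq R\}$ and contains the sphere $\{x_1=1,\ \|x_2\|^2=1+R^2\}$.

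Take $\theta$ in the inner part. Then $t_1=O_p(1)$ and $\|t_2\|=\sqrt n+O_p(1)$. The distance from $t$ to the inner part is thus $\sqrt n+O_p(1)$, and that to the sphere is $\sqrt n-n^{1/4}+O_p(1)$. With probability tending to one, the fit lies in the outer part, so that $\Delta\geq(R-3)^2-\|Z\|^2$. Together with \eqref{E:trivial}, this gives convergence in probability. Since $|\Delta|/n\leq3\|Z\|^2/n$ is uniformly integrable, convergence in mean follows.
\end{proof}

Thus adding one equation, or one degree, takes the worst excess risk from a constant to $(3-o(1))n$, which is asymptotically the worst possible for any closed set.

\section{Normal errors}\label{S:normal}

For isotropic normal errors, the reflection symmetries of a quadric improve the bound on the mean.

\begin{theorem}\label{T:normal}
Let $Z\sim N(0,\sigma^2I_r)$. For any $A$, any quadratic constraint and any $\theta\in X$,
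\[
\E\Delta\leq j\sigma^2-\E\uL .
\]
\end{theorem}

\begin{proof}
Pass to standard form. We may assume that $Q$ takes both signs. By Lemma \ref{L:major}(ii),
\[
\Delta+\uL+2\sum\nolimits_iD_i\leq S_1^-+(j-1)S_1^+ .
\]
Proposition \ref{P:sup}, with $\xi\sim N(0,\sigma^2)$, gives $\E S_1^\pm\leq\sigma^2$. It remains to show that $\E D_i\geq0$, which is trivial if $\gamma_i=0$.

Let $\gamma_i\neq0$. Wherever $D_i\neq0$, we have $0<\hl\gamma_i\leq1$, while $|\hl\nu_i|\leq\|z\|$ always. So $|D_i|\leq|b_i/\gamma_i|\,\|z\|$ is integrable. For almost every $z$, the nearest point of a closed set is unique (see, for example, \cite[Theorem 1]{HansenSokol}), and $\nu\neq0$ by \eqref{E:nu}. Thus $\hx$ and $\hl$ are almost everywhere determined by $z$.

Let $\tau$ be the reflection sending $x_i$ to $-x_i-2b_i/\gamma_i$ and fixing the other coordinates. It is an isometry preserving $Q$. Replacing $z$ by $\tau z$ therefore replaces $\hx$ by $\tau\hx$, preserves $\hl$, and changes the sign of $\nu_i$. Hence $D_i(\tau z)=-D_i(z)$ almost everywhere, and, with $\phi_\sigma$ the density of $Z$,
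\[
2\E D_i=\int D_i(z)\{\phi_\sigma(z)-\phi_\sigma(\tau z)\}\,dz .
\]
The factor in braces has the sign of
\[
\|\tau z\|^2-\|z\|^2=4\gamma_i^{-2}b_i(\gamma_iz_i+b_i)=4\gamma_i^{-2}(1-\hl\gamma_i)b_i\nu_i ,
\]
by \eqref{E:nu}. This and $D_i$ are both nonnegative multiples of $b_i\nu_i$, so the integrand is nonnegative.
\end{proof}

The degrees of freedom of the fit are $\mathrm{df}:=\sigma^{-2}\E\{Z'(\hy-F\theta)\}$.

\begin{corollary}\label{C:df}
Under the hypotheses of Theorem \ref{T:normal},
\[
\mathrm{df}\leq r+j/2-\sigma^{-2}\E\uL\leq r+1 .
\]
\end{corollary}

\begin{proof}
Take expectations in $2Z'(\hy-F\theta)=2\|Z\|^2+\Delta-\uL$.
\end{proof}

This bound includes the jump term of \cite{HansenSokol}. For convex sets, $\mathrm{df}\leq r$ \cite{KaufmanRosset}. By \cite{JFH}, no bound holds for a non-convex quadric once the hypothesis $\theta\in X$ is dropped.

\section{Constraints of large effective rank}\label{S:gain}

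In this section, $A$ is nonsingular, $B\neq0$, the constraint is an equality and $Z\sim N(0,\sigma^2I_n)$. A linear equality constraint would lower the risk by exactly $\sigma^2$. We ask how much of this gain a quadratic one is sure to keep.

\begin{definition}
The \emph{effective rank} of a problem is given, in standard form, by
\[
\mathcal N:=\frac{\sum_i\gamma_i^2+\|b\|^2/\sigma^2}{\max_i\gamma_i^2}.
\]
Let $G(N)$ be the infimum of $-\E\Delta/\sigma^2$ over all problems of the above kind, in all dimensions, with $\mathcal N\geq N$.
\end{definition}

In terms of the original coordinates, the $\gamma_i$ are the eigenvalues of $A^{-1}B$, and $\|b\|^2$ stands for $(B\theta+b)'A^{-1}(B\theta+b)$. Rescaling $x$ and $Q$, we may take
\begin{equation}\label{E:scale}
\sigma=1,\qquad\sum\nolimits_i\gamma_i^2+\|b\|^2=1,
\end{equation}
so that $\delta:=\max_i|\gamma_i|=\mathcal N^{-1/2}$.

\begin{lemma}\label{L:limit}
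Consider a sequence of problems in standard form, satisfying \eqref{E:scale}, in which $Q$ takes both signs. Let $\delta\to0$, $\|b\|^2\to q$ and $\tr B\to T\in[-\infty,\infty]$.
\begin{enumerate}
\item[(i)] If $T$ is infinite, then $\uL\to\infty$ in probability.
\item[(ii)] If $T$ is finite, then $-\Delta$ converges in distribution to a variable with mean
\[
\tfrac7{16}+(q-\tfrac14)^2+\tfrac14(1+2q)T^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q(Z)=\tr B+U+2V$, where $U:=\sum\gamma_i(Z_i^2-1)$ and $V:=b'Z$. The characteristic function of $(U,V)$ at $(\omega_1,\omega_2)$ is
\[
\prod_l(1-2\mathrm i\omega_1\gamma_l)^{-1/2}
\exp\Big\{-\mathrm i\omega_1\gamma_l-\frac{\omega_2^2b_l^2}{2(1-2\mathrm i\omega_1\gamma_l)}\Big\},
\]
which tends to $\exp\{-(1-q)\omega_1^2-q\omega_2^2/2\}$. So $(U,V)$ converges in distribution to independent centred normal variables $(U_*,V_*)$, with variances $2(1-q)$ and $q$. Also, $W:=\|BZ+b\|^2$ has mean $1$ and variance $\sum(2\gamma_i^4+4\gamma_i^2b_i^2)\leq4\delta^2$, so that $W\to1$ in probability.

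On the interior of $\Lambda$, consider, as in \cite[Section 8]{ACG}, the function $f(\lambda):=Q((I-\lambda B)^{-1}(Z+\lambda b))$. It satisfies
\[
f(0)=Q(Z),\qquad\dot f(\lambda)=2\sum\nolimits_i(1-\lambda\gamma_i)^{-3}(\gamma_iZ_i+b_i)^2 .
\]
By \eqref{E:nu}, $\hl$ is almost surely interior to $\Lambda$, and is then the unique zero of the increasing function $f$. For each fixed $K$, the interior of $\Lambda$ eventually contains $[-K,K]$, and
\begin{equation}\label{E:linear}
\sup_{|\lambda|\leq K}|f(\lambda)-Q(Z)-2\lambda|\to0\quad\text{in probability.}
\end{equation}

(i) Here $|Q(Z)|\to\infty$ in probability, so \eqref{E:linear} gives $\Pr(|\hl|>K)\to1$. On that event, by \eqref{E:nu},
\[
\uL=\sum\nolimits_i\frac{\hl^2(\gamma_iZ_i+b_i)^2}{(1-\hl\gamma_i)^2}\geq\frac{K^2W}{(1+K\delta)^2}.
\]
As $K$ is arbitrary, the claim follows.

(ii) Here $Q(Z)=O_p(1)$, so \eqref{E:linear} gives $\hl=-Q(Z)/2+o_p(1)$. By \eqref{E:nu}, $\|\nu-(BZ+b)\|=o_p(1)$. Since $b'BZ$ has variance at most $\delta^2$, it follows that $\|\nu\|^2\to1$ and $b'\nu\to q$ in probability. Lemma \ref{L:basic} and $\hx=Z+\hl\nu$ give
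\[
-\Delta=\hl^2(\|\nu\|^2+2b'\nu)+2\hl V .
\]
This converges in distribution to $(1+2q)Y^2+2YV_*$, where $Y:=-(T+U_*+2V_*)/2$. Now $\E Y^2=T^2/4+(1+q)/2$ and $\E(YV_*)=-q$, while
\[
\tfrac12(1+2q)(1+q)-2q=\tfrac7{16}+(q-\tfrac14)^2 .\qedhere
\]
\end{proof}

A limit in distribution does not by itself control the risk, since rare jumps could dominate the mean. Theorem \ref{T:main} rules this out.

\begin{theorem}\label{T:gain}
$\displaystyle\lim_{N\to\infty}G(N)=\tfrac7{16}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} It suffices to show that any sequence of problems with $\mathcal N\to\infty$, scaled as in \eqref{E:scale}, has a subsequence along which $\liminf(-\E\Delta)\geq7/16$. If $Q$ does not take both signs, $X$ is the null space of $B$, and $-\E\Delta=\operatorname{rank}B\geq1$. So we may assume the hypotheses of Lemma \ref{L:limit}.

If $T$ is infinite, $\E\uL\to\infty$, and Theorem \ref{T:normal} gives $-\E\Delta\to\infty$. If $T$ is finite, note that $\E\Delta_+^2\leq27$ by Corollary \ref{C:main}(ii). The negative parts of $-\Delta$ are therefore uniformly integrable. Fatou's lemma, applied to the positive parts, and Lemma \ref{L:limit}(ii) give the claim.

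\emph{Upper bound.} Take $A=I$, $\sigma=1$, and let $X$ be the cone $\|x_1\|^2=\|x_2\|^2$ in $\R^d\times\R^d$, so that $B=\diag(I_d,-I_d)$. Take $\theta=(\theta_1,\theta_1)$ with $\|\theta_1\|^2=d/3$. Moving $\theta$ to the origin gives $b=B\theta$, with $\|b\|^2=2d/3$. Thus $\mathcal N=8d/3$ and, after scaling, $q=1/4$ and $T=0$. By Lemma \ref{L:limit}(ii), $-\E\Delta\to7/16$ as $d\to\infty$, provided that $\E\Delta^2$ stays bounded.

To check this, note that the fit rescales the two blocks $t_1$ and $t_2$ of the target to their average length. For the unscaled $B$ and $b$, therefore,
\[
\uL=\tfrac12(\|t_1\|-\|t_2\|)^2,\qquad|\hl|=\frac{(2\uL)^{1/2}}{\|t_1\|+\|t_2\|}.
\]
Lemma \ref{L:basic} now gives
\[
|\Delta|\leq\uL+2(2\uL)^{1/2}\,\frac{\|b\|}{\|t\|}\Big(\frac{|b'Z|}{\|b\|}+\uL^{1/2}\Big).
\]
Here $b'Z/\|b\|$ is standard normal. Each moment of $\uL$ is bounded in $d$, by Gaussian concentration, as $\|t_1\|-\|t_2\|$ is a centred $\sqrt2$-Lipschitz function of $Z$. Each moment of $\|b\|/\|t\|$ is bounded for large $d$, as $\|t\|^2$ is stochastically larger than $\chi^2_{2d}$. H\"older's inequality completes the proof.
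\end{proof}

Dropping $\|b\|^2/\sigma^2$ from $\mathcal N$ gives a condition free of unknown parameters.

\begin{corollary}\label{C:dominate}
There is an absolute constant $N_0$ with the following property. If the eigenvalues of $A^{-1}B$ satisfy $\sum\gamma_i^2\geq N_0\max\gamma_i^2>0$, and $t\sim N(\theta,\sigma^2A^{-1})$, then the solution $\hx$ of the equality constrained problem satisfies
\[
\E\{(\hx-\theta)'A(\hx-\theta)\}\leq(n-\tfrac25)\sigma^2
\]
for every $\theta\in X$ and every $\sigma>0$. In particular, $\hx$ strictly dominates $t$ on $X$.
\end{corollary}

\section{Discussion}\label{S:discussion}

The solution of a quadratically constrained least-squares problem can be highly unstable \cite[Section 9]{ACG}. When the constraint is true, however, the statistical cost of instability in the target is at most that of one coordinate of the error, multiplied by three. The extreme cases in Proposition \ref{P:sharp} occur just beyond a jump, and Theorem \ref{T:two} shows that the guarantee does not survive a second equation or a higher degree.

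Two questions are left open.

\begin{enumerate}
\item Does Corollary \ref{C:dominate} hold, with a smaller gain, for \emph{every} nontrivial quadratic equality? Our proof gives no explicit $N_0$, and the constant $j$ in Theorem \ref{T:normal} is not claimed to be optimal. Strict domination does hold at a singular point $\theta$ of the quadric, where $\Delta=-\uL$. It also holds for two points on a line, where the risk is $4\alpha^2\Phi(-\alpha)\leq4\phi(1)<1$ in the notation of Example \ref{X:slab}. By Proposition \ref{P:sharp}(iii) and Remark \ref{R:harm}, it can fail for inequalities and for singular $A$.

\item Under $d$ quadratic equations, is the excess loss of order $d$ on the event that the fit is a global minimiser of a Lagrangian? That event is studied, for small errors, in \cite{Cifuentes}. The identities behind Lemma \ref{L:major} remain available on it, but the curve of Lemma \ref{L:speed} becomes a $d$-dimensional surface.
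\end{enumerate}

\end{document}
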